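\documentclass[11pt]{amsart}
\usepackage[cm]{fullpage}
\usepackage{amssymb,amsmath,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]

\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Sharp diameter growth for general kernels]{Sharp diameter growth for stochastic neighborhood \\ embedding with a general kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stochastic neighborhood embedding (SNE) and its variants place $n$ points in a low-dimensional space by minimizing a relative entropy, which depends on a choice of kernel. Weinkove proved that along the gradient flow the diameter of the points is bounded for the Gaussian kernel, and is $O(t^{1/4})$ for the Cauchy kernel of t-SNE.

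We prove a diameter bound for every kernel whose local decay exponent is bounded away from zero at infinity. Under a monotonicity condition, which is automatic for kernels given by exp-log formulas, we determine exactly which kernels admit unbounded solutions and find the optimal growth rate for each. The rate is set by the deviation of the kernel from a pure power, and every exponent in $(0,1/2)$ occurs. For a class of kernels that includes t-SNE, we show that for generic similarities each unbounded solution grows at exactly this rate, and that for an open set of similarities almost every solution does so. The last result answers a question of Weinkove.
\end{abstract}

\maketitle

\section{Introduction}

Stochastic neighborhood embedding (SNE), due to Hinton and Roweis \cite{HR}, and t-SNE, due to van der Maaten and Hinton \cite{vH}, are methods for drawing a high-dimensional data set in a space of low dimension. In their symmetric form they differ only in the kernel that converts distances in the picture into probabilities. Weinkove \cite{W} showed that this one change alters the long-time behavior of the underlying gradient flow. The purpose of this paper is to determine how that behavior depends on the kernel in general. We first recall the setting and what is known, and then state our results.

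\subsection{The algorithms and their kernels}
Fix integers $s\ge 1$ and $n>s+1$. The data enter through their \emph{similarities}, which are numbers $p_{ij}=p_{ji}>0$ for $i\ne j$ in $\{1,\dots,n\}$, with $\sum_{i\neq j}p_{ij}=1$. We denote by $\Delta$ the open simplex of all such $p=(p_{ij})$. A \emph{kernel} is a smooth nonincreasing function $\beta:[0,\infty)\to(0,\infty)$. To a configuration $Y=(y_1,\dots,y_n)$ of points in $\R^s$ we associate
\[
q_{ij}=\frac{\beta(|y_i-y_j|^2)}{\sum_{k\ne \ell}\beta(|y_k-y_\ell|^2)},\qquad \cC(Y)=\sum_{i\ne j}p_{ij}\log\frac{p_{ij}}{q_{ij}}\ \ge 0,
\]
and the algorithms try to make the relative entropy $\cC$ small. SNE uses $\beta(x)=e^{-x}$ and t-SNE uses $\beta(x)=(1+x)^{-1}$. Other kernels are also used. Yang, King, Xu and Oja \cite{YKXO} and Kobak, Linderman, Steinerberger, Kluger and Berens \cite{KLSKB} work with the \emph{Student kernels}
\begin{equation}\label{student}
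\beta(x)=(1+x/\alpha)^{-\alpha},\qquad \alpha>0,
\end{equation}
and the kernels $(1+ax^b)^{-1}$ appear, with a different cost function, in UMAP \cite{MHM}.

Most rigorous work concerns t-SNE. Its ability to separate clusters was studied by Arora, Hu and Kothari \cite{AHK} and by Linderman and Steinerberger \cite{LS}. Limits as $n\to\infty$ were investigated by Auffinger and Fletcher \cite{AF}, by Gu and Auffinger \cite{GA}, who allow other kernels, and by Calder, Huang, Murray and Pickarski \cite{CHMP}. Haridas and Murray \cite{HM} used symmetries of the gradient flow to study critical points. Closest to the present paper are the work of Jeong and Wu \cite{JW}, who gave sufficient conditions for the t-SNE flow to stay bounded, and that of Weinkove \cite{W}, which we describe next.

\subsection{The gradient flow of relative entropy}
Let $Y(t)$ solve
\begin{equation}\label{flow}
\frac{dY}{dt}=-\nabla\cC(Y),\qquad Y(0)=Y_0.
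\end{equation}
The solution exists for all $t\geq 0$ (see Section \ref{sectiongrad}). The main theorem of \cite{W} states that $\diam Y(t)\le Ct^{1/4}$ for $t\ge1$ if $\beta(x)=(1+x)^{-1}$, and that $\diam Y(t)\le C$ if $\beta(x)=e^{-x}$. The exponent $1/4$ is attained there by symmetric configurations of three or four points. The two bounds rest on algebraic identities special to the two kernels. The same paper introduces the class of kernels for which
\begin{equation}\label{Wclass}
\beta(0)=1,\quad 1/\beta \text{ is convex and tends to infinity},\quad (\log\beta)' \text{ is bounded},
\end{equation}
but gives no growth rate for this class. It also asks whether, for t-SNE, there is any $p$ for which the diameter tends to infinity from generic initial data \cite[Section 5, (iii)]{W}. We address the following.

\medskip
\noindent{\bf Problem.} For which kernels can $\diam Y(t)$ be unbounded? How fast can it grow? Is the fastest growth exceptional or typical?

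\subsection{Results}
Our answers are expressed through the local decay exponent of the kernel,
\[
\kappa(x):=-x(\log\beta)'(x)\ \geq 0 .
\]
We assume throughout that
\begin{enumerate}
\item[(H1)] $\liminf_{x\to\infty}\kappa(x)>0$.
\end{enumerate}
This is weaker than (\ref{Wclass}), since convexity of $1/\beta$ gives $\kappa\ge 1-\beta/\beta(0)$. It also allows the Student kernels with $\alpha<1$, which violate (\ref{Wclass}). Define the continuous nonincreasing function
\[
g(x):=\min\Big\{1,\ \sup_{z\ge x}z|\kappa'(z)|\Big\},
\]
and define the \emph{rate} $R(t)$ of the kernel by
\begin{equation}\label{rate}
R=\sqrt{\Psi},\qquad \Psi'=g(\Psi),\quad \Psi(0)=1.
\end{equation}
Unless we say otherwise, $C$ and $c$ are positive constants that do not depend on $t$ and may change at each occurrence. We write $a\asymp b$ for $cb\le a\le Cb$.

\begin{theorem}\label{thmupper}
Let $p\in\Delta$ and $Y_0$ be arbitrary.
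\begin{enumerate}
\item[(i)] We have $\diam Y(t)\le C\,R(t)$ for all $t\ge0$.
\item[(ii)] If $\sup_x\beta(x)/\beta(2x)=\infty$, then $\diam Y(t)\le C$ for all $t\geq 0$.
\end{enumerate}
\end{theorem}

For t-SNE we have $g(x)\asymp 1/x$ and $R(t)\asymp t^{1/4}$ at infinity, while SNE falls under (ii). Thus both parts of Weinkove's theorem are special cases. Part (ii) applies to every kernel that is not bounded below by some power of $x$ at infinity.

To show that the theorem is optimal we must exclude oscillating tails.
\begin{enumerate}
\item[(H2)] $x\kappa'(x)$ is monotone for large $x$.
\end{enumerate}
By a theorem of Hardy \cite{H}, this holds whenever $\beta$ is given for large $x$ by a finite formula in real algebraic operations, $\exp$ and $\log$. Under (H2) the function $\kappa$ is eventually monotone, so it has a limit $\alpha\in(0,\infty]$. We call $\beta$ \emph{expansive} if it satisfies (H2), $\alpha$ is finite, and $\beta$ does not coincide with a multiple of $x^{-\alpha}$ for all large $x$.

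\begin{theorem}\label{thmsharp}
Assume \emph{(H2)}.
\begin{enumerate}
\item[(i)] If $\beta$ is not expansive, then every solution of (\ref{flow}) is bounded.
\item[(ii)] If $\beta$ is expansive, then $R(t)\to\infty$, and for every $s$ and $n>s+1$ there is a nonempty open set of pairs $(p,Y_0)$ for which $\diam Y(t)\asymp R(t)$ for all $t \ge 0$.
\end{enumerate}
\end{theorem}

Slower unbounded growth is possible (Example \ref{exampleslow}), but our next result shows that it requires special similarities. Here we assume regular variation:
\begin{enumerate}
\item[(H3)] For some $\rho\in[0,\infty)$ and all $\lambda>0$, we have $g(\lambda x)/g(x)\to\lambda^{-\rho}$ as $x\to\infty$.
\end{enumerate}
The Student kernels are expansive and satisfy (H3) with $\rho=1$.

\begin{theorem}\label{thmexact}
Let $\beta$ be expansive and satisfy \emph{(H3)}. There is a relatively closed set $\mathcal N\subset\Delta$ of measure zero such that for $p\notin\mathcal N$ and every $Y_0$, either $Y(t)$ is bounded or
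\begin{equation}\label{exact}
\lim_{t\to\infty}\frac{\diam Y(t)}{R(t)}\quad\text{exists and lies in }(0,\infty).
\end{equation}
For each such $p$, the limit takes only finitely many values as $Y_0$ varies.
\end{theorem}

The second alternative can hold for almost all initial data.

\begin{theorem}\label{thmae}
Suppose that either
\begin{enumerate}
\item[(a)] $s\ge2$, and $\beta$ is expansive and real analytic on $[0,\infty)$, with $\kappa'>0$ there; or
\item[(b)] $s\geq 1$, and $\beta$ is a Student kernel.
\end{enumerate}
For every $n>s+1$ there is a nonempty open set $\mathcal O\subset\Delta$ such that for $p\in\mathcal O$, the function $\cC$ has no local minimum and $Y(t)$ is unbounded for Lebesgue almost every $Y_0$. If \emph{(H3)} holds, then $\mathcal O$ can be chosen so that (\ref{exact}) holds for almost every $Y_0$.
\end{theorem}

For t-SNE this answers the question from \cite{W} affirmatively, for all $s$ and all $n>s+1$: on an open set of similarities, $t^{-1/4}\diam Y(t)$ has a positive limit for almost every $Y_0$.

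Finally, we identify the optimal bound over the whole class (\ref{Wclass}).

\begin{theorem}\label{thmrange}
Every solution of (\ref{flow}) satisfies $\int_1^\infty t^{-2}(\diam Y(t))^2\,dt<\infty$. Conversely, let $\Phi:[0,\infty)\to(0,\infty)$ be smooth, concave, increasing and unbounded, with $\int_1^\infty t^{-2}\Phi(t)\,dt<\infty$. Then there is an expansive kernel satisfying (\ref{Wclass}) with $R^2\asymp\Phi$.
\end{theorem}

In particular, for each $\theta\in(0,1/2)$ there is such a kernel whose optimal rate is $t^\theta$.

\subsection{Light tails versus heavy tails}
One might expect that a heavier tail makes the points spread faster. This is not so. All Student kernels have the rate $t^{1/4}$, whether $\alpha$ is very small or so large that the kernel is close to the Gaussian. On the other hand, kernels that are asymptotic to each other can have quite different rates (Example \ref{examplekernels}). The reason is that for $\beta(x)=x^{-\alpha}$ the relative entropy is invariant under dilations. Only the deviation of $\beta$ from a pure power can change the size of a large configuration, and $x\kappa'(x)$ measures this deviation.

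\medskip

Section \ref{sectiongrad} collects the formulas we need. The five theorems are proved in Section \ref{sectionproofs}. Section \ref{sectionexamples} contains examples and Section \ref{questions} lists some open questions.

\section{The gradient flow of relative entropy}\label{sectiongrad}

It is convenient to sum over unordered pairs $e=\{i,j\}$, which we also write as $ij$. Set
\[
P_e=2p_{ij},\quad Q_e=2q_{ij},\quad x_e=|y_i-y_j|^2,\quad m=\min_e x_e,\quad M=\max_e x_e=(\diam Y)^2,
\]
so that $\sum_eP_e=\sum_eQ_e=1$. We identify $p$ with $P=(P_e)$. Let $\varphi=-\log\beta$, so that $\kappa(x)=x\varphi'(x)$. Then
\[
\cC=\sum_eP_e\varphi(x_e)+\log\sum_e\beta(x_e)+\sum_eP_e\log P_e .
\]
Differentiating, as in \cite[Section 2]{W}, gives
\begin{equation}\label{grad}
\nabla_{y_i}\cC=2\sum_{j\,|\,j\ne i}(P_{ij}-Q_{ij})\varphi'(x_{ij})(y_i-y_j).
\end{equation}
If we move only $y_i$, in the direction of a unit vector $\nu$, then the second derivative of $\cC$ is
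\begin{equation}\label{hess}
\sum_{j}(P_{ij}-Q_{ij})\big(2\varphi'(x_{ij})+4\varphi''(x_{ij})a_j^2\big)
+4\sum_jQ_{ij}\varphi'(x_{ij})^2a_j^2-4\Big(\sum_jQ_{ij}\varphi'(x_{ij})a_j\Big)^2,
\end{equation}
where $a_j=(y_i-y_j)\cdot\nu$ and the sums are over $j\neq i$.

Along the flow $\frac{d}{dt}\cC=-|Y'|^2$. Since $\cC\ge0$, we get
\begin{equation}\label{dissip}
\int_0^t|Y'|^2\le\cC(Y_0),\qquad |Y(t)-Y_0|^2\le t\,\cC(Y_0).
\end{equation}
In particular the solution exists for all $t\geq 0$. By (\ref{grad}) the sum $\sum_iy_i$ is constant, and when studying a solution we translate so that it vanishes. Following \cite{JW,W}, we measure size by $S=\frac1n\sum_ex_e$, which then equals $|Y|^2=\sum_i|y_i|^2$. Note that $M/n\le S\le nM$. From (\ref{grad}),
\begin{equation}\label{dS}
\frac{dS}{dt}=-2Y\cdot\nabla\cC=4\sum_e(Q_e-P_e)\big(\kappa(x_e)-\kappa_0\big),
\end{equation}
where $\kappa_0$ is any number independent of $e$. This formula, and the freedom to subtract $\kappa_0$, come from \cite{W}. The right-hand side vanishes at every critical point of $\cC$.

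\section{Proofs of the main results}\label{sectionproofs}

\subsection{The upper bound}
We begin by showing that all distances in a large configuration are comparable. The argument is that of \cite{JW} and \cite[Proposition 3.1]{W}, with (H1) in place of convexity.

\begin{proposition}\label{propcomp}
Along the flow, $\beta(m)\le K\beta(M)$ and $M\le C(1+m)$, with $K$ and $C$ independent of $t$.
\end{proposition}

\begin{proof}
Since $\cC$ is nonincreasing, $-\sum_eP_e\log Q_e$ is bounded above. Its terms are nonnegative and each $P_e$ is positive, so $Q_e\ge 1/K$ for all $e$ and some $K$. Taking $e$ with $x_e=M$ gives the first inequality. Choose $a,x_0>0$ with $\kappa\ge a$ on $[x_0,\infty)$. Then
\[
\log K\ge\int_m^M\kappa(z)\frac{dz}{z}\ge a\log\frac{M}{\max(m,x_0)},
\]
which gives the second.
\end{proof}

\begin{lemma}\label{lemode}
If $S'\le Cg(cS)$ whenever $S\ge C$, then $S\le A\Psi$ for some constant $A$. If $S(0)>0$ and $S'\ge cg(CS)$ for all $t$, then $S\ge a\Psi$ for some constant $a>0$.
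\end{lemma}

\begin{proof}
Let $A=\max(S(0),C,1/c)$. At a time when $S>A\Psi$ we have $S\ge C$ and $cS\ge\Psi$, so $S'\le Ag(\Psi)=A\Psi'$. Hence $S-A\Psi$ never becomes positive. The second statement follows in the same way with $a=\min(S(0),c,1/C)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmupper}]
(i) If $g\equiv1$ then $\Psi=1+t$, and the claim follows from (\ref{dissip}). Otherwise $g(x)=\sup_{z\ge x}z|\kappa'(z)|$ for large $x$. When $S$ is large, Proposition \ref{propcomp} gives $m\ge cS$ and $M\le Cm$. Taking $\kappa_0=\kappa(m)$ in (\ref{dS}), we obtain
\[
S'\le 8\int_m^M|\kappa'(z)|\,dz\le 8g(m)\log\frac Mm\le Cg(cS).
\]
Now apply Lemma \ref{lemode}.

(ii) As observed in \cite{W}, there is $\eta>0$ such that $M\ge(1+\eta)m$ for all configurations. This follows by compactness, because $\R^s$ does not contain $n>s+1$ distinct equidistant points. The ratio $\beta(x)/\beta((1+\eta)x)$ is unbounded, since otherwise finitely many iterations would bound $\beta(x)/\beta(2x)$. As the ratio is continuous, we can choose $x_*>m(0)$ with
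\[
\beta(x_*)>K\beta((1+\eta)x_*).
\]
If $m(t)=x_*$ at some time, then $\beta(m)>K\beta(M)$, contrary to Proposition \ref{propcomp}. So $m(t)<x_*$ for all $t$, and $M\le C(1+x_*)$.
\end{proof}

\subsection{Optimality}
Suppose that (H2) holds and $\alpha<\infty$. The monotone function $x\kappa'(x)$ must tend to zero, since $\kappa$ converges. Hence it either vanishes for large $x$, or has a fixed sign $\eps\in\{1,-1\}$ and nonincreasing absolute value. The expansive kernels are those of the second kind. For them $g>0$ everywhere, and
\begin{equation}\label{sign}
x\kappa'(x)=\eps g(x)\qquad\text{for large }x.
\end{equation}

On configurations of distinct points, let $Q^\infty_e$ and $\cC_\infty$ be the functions obtained from $Q_e$ and $\cC$ on replacing $\beta$ by $x^{-\alpha}$. They are invariant under isometries and dilations. Since $\kappa\to\alpha$, we have $\varphi(\lambda x)-\varphi(x)\to\alpha\log\lambda$ as $x\to\infty$, locally uniformly in $\lambda>0$. Together with (\ref{grad}), this shows that as $\lambda\to\infty$,
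\begin{equation}\label{blowdown}
Q_e(\lambda U)\to Q_e^\infty(U),\qquad \cC(\lambda U)\to\cC_\infty(U),\qquad \lambda(\nabla\cC)(\lambda U)\to\nabla\cC_\infty(U).
\end{equation}
The convergence is uniform in $P$ and in $U$ in compact sets of configurations of distinct points.

The next proof builds on the example of three collinear points in \cite{W}. We place three such points in a larger configuration, and choose $P$ so that its shape is stable while its size increases.

\begin{proof}[Proof of Theorem \ref{thmsharp}]
(i) If $\alpha=\infty$, then $\beta(x)/\beta(2x)=\exp\int_x^{2x}\kappa(z)\,dz/z\to\infty$. If $\kappa$ is eventually constant, then $g$ eventually vanishes and $R$ is bounded. Theorem \ref{thmupper} applies in both cases.

(ii) We have $R\to\infty$ because $g>0$, and it remains to prove the lower bound. Fix a unit vector $\nu$ and put $u_1=0$, $u_2=-\nu$, $u_3=2\nu$. Since $n\ge s+2$, we can extend these points to a configuration $U$ that spans $\R^s$ and has $x_e(U)>1$ for all $e\ne12$. Let $Q^*=Q^\infty(U)$ and
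\[
P^*=Q^*+\eps\tau w,\qquad w_{12}=1,\quad w_{13}=2,\quad w_{23}=-3,\quad w_e=0\text{ otherwise}.
\]
For small $\tau>0$ we have $P^*\in\Delta$. Write $\cC^*_\infty$ for $\cC_\infty$ with $P=P^*$. We compare the shape of $Y$ with that of $U$ by means of the vector $\xi=(\xi_e)$, where
\[
\xi_e=\log\frac{x_e(Y)}{x_{12}(Y)\,x_e(U)} .
\]
We claim that for some $c_0, \tau>0$ and all $Y$ with $|\xi|$ small,
\begin{equation}\label{strictmin}
\cC_\infty^*(Y)-\cC_\infty^*(U)\ge c_0|\xi|^2 .
\end{equation}
To prove this we may assume $y_1=0$ and $x_{12}(Y)=1$. The left-hand side equals
\[
\Big[\alpha\sum_eQ^*_e\xi_e+\log\sum_eQ^*_e\exp(-\alpha\xi_e)\Big]+\alpha\eps\tau\sum_ew_e\xi_e .
\]
The bracket is $\alpha^2/2$ times the variance of $\xi$ with respect to $Q^*$, up to $O(|\xi|^3)$. Since $\xi_{12}=0$, it is at least $2c_0|\xi|^2$ for small $\xi$, with $c_0>0$ independent of $\tau$. For the other term, let $v=2y_2+y_3$. Then
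\[
\sum_ew_e\xi_e+O(|\xi|^2)=\sum_ew_e\exp(\xi_e)=\frac{6x_{12}+3x_{13}-2x_{23}}{6}=\frac{|v|^2}{6}.
\]
By polarization $y_i\cdot y_j=u_i\cdot u_j+O(|\xi|)$. As $2u_2+u_3=0$, it follows that $v\cdot y_j=O(|\xi|)$ for all $j$. Some $s$ of the $u_j$ form a basis of $\R^s$, so the corresponding $y_j$ have a uniformly invertible Gram matrix. Hence $|v|=O(|\xi|)$ and $\sum_ew_e\xi_e=O(|\xi|^2)$. This proves (\ref{strictmin}) for a small $\tau$, which we now fix.

Consider the region $W=\{|\xi|\le\delta,\ S\ge S_1\}$, with $\delta$ small and $S_1$ large. In $W$ we have $m=x_{12}$, $2x_{12}\le x_{13}\le x_{23}$ and $M\le Cm$. By (\ref{sign}), for $x\ge m$,
\[
k(x):=\eps(\kappa(x)-\kappa(m))=\int_m^xg(z)\frac{dz}z .
\]
The function $k$ is increasing and $k(x)/\log(x/m)$ is nonincreasing. Hence $0\le k(x_e)\le Lk(x_{23})$ for all $e$, with $L$ depending only on $U$. By (\ref{blowdown}) we may choose first $\delta$, and then $S_1$ and a neighborhood of $P^*$, so that for $P$ in this neighborhood and $Y\in W$,
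\begin{equation}\label{close}
\sum_e|P_e-Q_e-\eps\tau w_e|\le\frac{\tau}{2L},\qquad |\cC-\cC^*_\infty|\le\frac{c_0\delta^2}{3}.
\end{equation}
In $W$, formula (\ref{dS}) then gives
\begin{equation}\label{lower}
\frac{S'}{4}\ge\tau\big(3k(x_{23})-2k(x_{13})\big)-\frac\tau2k(x_{23})\ge\frac\tau2k(x_{23})\ge\frac{\tau\log2}{2}\,g(nS).
\end{equation}

Now take any $Y_0$ with $|\xi|<\delta$, $S>S_1$ and $\cC^*_\infty(Y_0)<\cC^*_\infty(U)+c_0\delta^2/3$. These conditions define an open set, which contains all large dilates of $U$. As long as $Y(t)$ remains in $W$, the size $S$ increases. Moreover, (\ref{close}) and the monotonicity of $\cC$ give $\cC^*_\infty(Y(t))<\cC^*_\infty(U)+c_0\delta^2$, so that $|\xi|<\delta$ by (\ref{strictmin}). Thus $Y(t)$ never reaches the boundary of $W$. So (\ref{lower}) holds for all $t$, and Lemma \ref{lemode} gives $S\ge a\Psi$.
\end{proof}

\subsection{Generic similarities}
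In this subsection $\beta$ is expansive and satisfies (H3). Let $\Sigma$ be the set of centered configurations of distinct points with $S=1$. For $U\in\Sigma$ define
\[
D(U)=4\eps\sum_e\big(Q^\infty_e(U)-P_e\big)f(x_e(U)),\qquad f(x)=\int_1^xz^{-\rho-1}\,dz .
\]
By (\ref{sign}), (H3) and dominated convergence, $\kappa(Sx)-\kappa(S)=g(S)(\eps f(x)+o(1))$ as $S\to\infty$, locally uniformly in $x>0$. So (\ref{dS}) and (\ref{blowdown}) give
\begin{equation}\label{drift}
S'=g(S)\big(D(U)+o(1)\big),\qquad U=Y/\sqrt S,
\end{equation}
as $S\to\infty$, uniformly for $U$ in compact subsets of $\Sigma$.

\begin{proposition}\label{propgeneric}
For $P$ outside a relatively closed null set $\mathcal N\subset\Delta$, there are only finitely many $U\in\Sigma$ with $\nabla\cC_\infty(U)=0$, up to isometry, and $D(U)\ne0$ for each of them.
\end{proposition}

\begin{proof}
We parametrize the critical points by equilibrium stresses, a standard notion in rigidity theory \cite{Co}. For real weights $\omega=(\omega_e)$, let $L_\omega$ be the $n\times n$ matrix with $(L_\omega v)_i=\sum_j\omega_{ij}(v_i-v_j)$. The map $\omega\mapsto L_\omega$ is an isomorphism onto the symmetric matrices that annihilate $\mathbf 1=(1,\dots,1)$. A configuration $U\in\Sigma$ is determined up to isometry by its Gram matrix $G=(u_i\cdot u_j)$, and each $x_e$ is a linear function of $G$. By (\ref{grad}), $U$ is critical for $\cC_\infty$ if and only if $L_\omega G=0$, where $\omega_e=(P_e-Q^\infty_e)/x_e$.

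For $1\le r\le s$, let $\mathcal G_r$ be the set of these Gram matrices that have rank $r$. It is open in the set of positive semidefinite matrices of rank $r$ and trace $1$ that annihilate $\mathbf 1$. Hence it is an analytic manifold of dimension $(n-1)r-\binom r2-1$. The set
\[
\mathcal B_r=\{(G,\omega)\ |\ G\in\mathcal G_r,\ L_\omega G=0\}
\]
is an analytic vector bundle over $\mathcal G_r$. Its fiber consists of the symmetric forms on a space of dimension $n-1-r$, and so has dimension $\binom{n-r}2$. Adding, we find $\dim\mathcal B_r=\binom n2-1=\dim\Delta$. Define
\[
\Pi_r(G,\omega)=\big(Q^\infty_e(G)+\omega_ex_e(G)\big)_e .
\]
Since $\sum_e\omega_ex_e=\operatorname{tr}(L_\omega G)=0$, this maps $\mathcal B_r$ to the hyperplane $\sum_eP_e=1$. The critical points of rank $r$ for a given $P$ correspond, up to isometry, to the elements of $\Pi_r^{-1}(P)$. By Sard's theorem this set is discrete, hence countable, for almost every $P$.

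Under this correspondence $D$ becomes the analytic function $-4\eps\sum_e\omega_ex_ef(x_e)$ on $\mathcal B_r$. We claim that it does not vanish identically on any component. Every component of $\mathcal G_r$ contains a configuration with three collinear points. For $r=1$ this is clear. For $r\ge2$, the configurations in $\R^r$ that have a repeated point or fail to span affinely form an algebraic set of codimension at least $\min(r,n-r)\ge2$. So $\mathcal G_r$ is connected, and it contains a configuration with three collinear points because $n\ge r+2$. Let $a$ and $b$ be the consecutive gaps between the three points. Give the two short pairs the weights $1/a$ and $1/b$, the long pair the weight $-1/(a+b)$, and all other pairs the weight zero. Then $L_\omega G=0$ and
\[
\sum_e\omega_ex_ef(x_e)=af(a^2)+bf(b^2)-(a+b)f((a+b)^2)<0,
\]
since $f$ is strictly increasing. This proves the claim. It follows that $\{D=0\}$ is null in $\mathcal B_r$. Its image under $\Pi_r$ is also null, because the dimensions agree.

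Thus for almost every $P$ there are countably many critical Gram matrices, and $D\neq 0$ at each. All sets and maps above are definable in the real exponential field, which is o-minimal \cite{Wi}. In an o-minimal structure a countable definable set is finite, the parameters for which a definable family has a finite fiber form a definable set, and a definable null set has null closure \cite{vdD}. We may therefore take $\mathcal N$ to be the closure in $\Delta$ of the set of $P$ for which the conclusion fails.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmexact}]
Let $P\notin\mathcal N$ and suppose that $S$ is unbounded. By Proposition \ref{propcomp} there is a compact set $\mathcal K\subset\Sigma$ that contains $U(t)=Y(t)/\sqrt{S(t)}$ whenever $S(t)$ is large. We claim that for every $\eta>0$ there are $T$ and $S_1$ such that
\begin{equation}\label{almostcrit}
|\nabla\cC_\infty(U(t))|\le\eta\qquad\text{whenever }t\ge T\text{ and }S(t)\ge S_1.
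\end{equation}
Suppose that $S_0=S(t_0)$ is large and $|\nabla\cC_\infty(U(t_0))|>\eta$. By (\ref{blowdown}), $|Y'|\le C/\sqrt S$ when $S$ is large. So for small $\theta>0$ we have $|Y(t)-Y(t_0)|\le C\theta\sqrt{S_0}$ on the interval $[t_0,t_0+\theta S_0]$. Since $\nabla\cC_\infty$ is uniformly continuous on $\mathcal K$, we can fix $\theta$, independently of $t_0$, so that $S_0/2\le S\le2S_0$ and $|\nabla\cC_\infty(U)|\ge\eta/2$ on this interval. By (\ref{blowdown}) again, $|Y'|^2\ge\eta^2/(16S_0)$ there. The integral of $|Y'|^2$ over the interval is thus at least $\theta\eta^2/16$. By (\ref{dissip}) this is impossible for large $t_0$, which proves (\ref{almostcrit}).

By Proposition \ref{propgeneric} and compactness, there is $\eta>0$ such that $|D|$ is bounded away from zero on $\{U\in\mathcal K: |\nabla\cC_\infty(U)|\le\eta\}$. After increasing $S_1$, we see from (\ref{drift}) that $S'\ne0$ whenever $t\ge T$ and $S\ge S_1$. As $S$ is unbounded, there is a time after $T$ at which $S>S_1$ and $S'>0$. From then on $S'$ cannot vanish, and so $S$ increases to infinity.

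Now (\ref{almostcrit}) shows that $\nabla\cC_\infty(U(t))\to0$. The Gram matrix of $U(t)$ is continuous in $t$ and approaches a finite set, so it converges to the Gram matrix of a critical point $U_\infty$. By (\ref{drift}), $S'/g(S)\to D(U_\infty)$, and this nonzero limit must be positive.

Let $F(x)=\int_1^xdz/g(z)$. Then $F(\Psi(t))=t$ and $F(S(t))/t\to D(U_\infty)$. By (H3) and l'H\^opital's rule, $F(\lambda x)/F(x)\to\lambda^{1+\rho}$ as $x \to \infty$. Since $F$ is increasing, we conclude that $S/\Psi\to D(U_\infty)^{1/(1+\rho)}$. Therefore
\[
\frac{\diam Y(t)}{R(t)}\to D(U_\infty)^{\frac1{2+2\rho}}\diam U_\infty ,
\]
and there are only finitely many possibilities for $U_\infty$ up to isometry.
\end{proof}

\subsection{Generic initial data}
In this subsection we assume the hypotheses of Theorem \ref{thmae}. For a Student kernel,
\begin{equation}\label{studentid}
\varphi'(x)=\frac{\alpha}{\alpha+x},\qquad \kappa(x)=\alpha-\alpha\varphi'(x).
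\end{equation}
So these kernels satisfy the conditions on $\beta$ in (a), and (b) needs separate treatment only when $s=1$. In all cases $\kappa$ increases from $0$ to $\alpha$, we have $\varphi'(0)=\kappa'(0)>0$, and $x^2\varphi''=x\kappa'-\kappa$ is bounded. Hence
\begin{equation}\label{phibounds}
\frac{c}{1+x}\le\varphi'(x)\le\frac C{1+x},\qquad |\varphi''(x)|\le\frac{C}{(1+x)^2}.
\end{equation}
Call a critical point of $\cC$ \emph{stable} if the Hessian there is positive semidefinite. The main step is the following.

\begin{proposition}\label{propstable}
There is a nonempty open set of $P\in\Delta$ for which $\cC$ has no stable critical point.
\end{proposition}

We will let $P$ tend to the boundary of $\Delta$, and so we need an estimate that is uniform in $P$.

\begin{lemma}\label{lemPQ}
At every critical point of $\cC$ we have $P_e\le CQ_e$ for all $e$, where $C$ depends only on $n$ and $\beta$.
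\end{lemma}

\begin{proof}
Let $e=ij$ and $d=|y_i-y_j|$. If $d\le n$, then $Q_e\ge\beta(n^2)/(n^2\beta(0))$ and we are done. Otherwise let $\nu=(y_i-y_j)/d$. Between $y_j\cdot\nu$ and $y_i\cdot\nu$ there is an open interval of length $d/n$ that contains none of the numbers $y_k\cdot\nu$. Let $I$ be the set of indices lying above this interval. Take the inner product of (\ref{grad}) with $\nu$ and sum over $I$. The pairs inside $I$ cancel, leaving
\[
\sum_{k\in I,\,\ell\notin I}P_{k\ell}\,\varphi'(x_{k\ell})(y_k-y_\ell)\cdot\nu=\sum_{k\in I,\,\ell\notin I}Q_{k\ell}\,\varphi'(x_{k\ell})(y_k-y_\ell)\cdot\nu .
\]
All terms are positive, so the left side is at least $P_e\varphi'(d^2)d\ge cP_e/d$. On the right we have $x_{k\ell}\ge d^2/n^2$. Hence $\varphi'(x_{k\ell})\sqrt{x_{k\ell}}\le C/d$, and $Q_{k\ell}\le n^{2\alpha}Q_e$ because $\kappa\le\alpha$. So the right side is at most $CQ_e/d$.
\end{proof}

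\begin{proof}[Proof of Proposition \ref{propstable}]
We first make some general observations about a sequence $P^{(k)}\in\Delta$ that converges to some $\bar P\in\overline\Delta$, together with stable critical points $Y^{(k)}$. We omit $k$ from the notation and pass to subsequences freely. Constants are independent of $k$.

Given a sequence of scales $\lambda>0$, we may assume that each $(y_i-y_j)/\lambda$ either converges or tends to infinity in norm. Convergence defines an equivalence relation $i\sim j$, whose classes we call the \emph{clusters} at scale $\lambda$. A pair $ij$ is \emph{internal} if $i\sim j$, and \emph{external} otherwise. In each cluster there are limit positions $z_i$, unique up to translation, with $(y_i-y_j)/\lambda\to z_i-z_j$.

We use first the scale $\mu=\sqrt{1+m}$, and assume that $\mu$ has a limit in $[1,\infty]$. At least one cluster has more than one element. Integrating (\ref{phibounds}) from $m$ to $x_e$ gives
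\begin{equation}\label{Qbounds}
c\Big(\frac{\mu^2}{1+x_e}\Big)^{C}\le Q_e\le\Big(\frac{\mu^2}{1+x_e}\Big)^{c}.
\end{equation}
So the limits $\bar Q_e=\lim Q_e$ and $b_e=\lim\mu^2\varphi'(x_e)$ are positive for internal pairs and zero for external pairs. Put $\omega_e=(\bar P_e-\bar Q_e)b_e$.

Multiply (\ref{grad}) by $\mu$. The external terms tend to zero by (\ref{phibounds}), and we obtain
\begin{equation}\label{first}
\sum_{j\sim i,\ j\ne i}\omega_{ij}(z_i-z_j)=0\qquad\text{for every }i.
\end{equation}
Next suppose that the limit positions in the cluster of $i$ lie in an affine hyperplane, with unit normal $\nu$. Multiply (\ref{hess}) by $\mu^2$. For $j\sim i$ we have $a_j=o(\mu)$, and for $j\not\sim i$ we have $a_j^2\le x_{ij}$ and $\mu^2=o(x_{ij})$. In both cases (\ref{phibounds}) gives $\mu\varphi'(x_{ij})a_j\to0$ and $\mu^2\varphi''(x_{ij})a_j^2\to0$. So stability implies
\begin{equation}\label{second}
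\sum_{j\sim i,\ j\ne i}\omega_{ij}\ge0\qquad\text{if the cluster of $i$ lies in a hyperplane.}
\end{equation}

Call $i$ \emph{free} if $\bar P_{ij}=0$ for all $j$. Then $\omega_{ij}<0$ for every internal pair $ij$, and we deduce the following.
\begin{enumerate}
\item[$(*)$] If a cluster with more than one element contains a free index $i$, then the cluster does not lie in a hyperplane, and $z_i$ is not a vertex of its convex hull.
\end{enumerate}
The first assertion follows from (\ref{second}). For the second, apply to (\ref{first}) a linear functional whose maximum over the convex hull is attained only at $z_i$.

\medskip
\noindent\emph{Case 1: $s\ge2$.} Let $\bar P_{12}=\bar P_{13}=1/2$, with all other entries zero. We show that no $P\in\Delta$ close to $\bar P$ has a stable critical point. If this fails, there is a sequence as above, and all indices $i\ge4$ are free.

Suppose that some cluster is not collinear. Its convex hull has at least three vertices, so by $(*)$ it is a triangle with vertices $z_1,z_2,z_3$. Choose $\nu$ orthogonal to $z_1-z_2$ with $(z_3-z_2)\cdot\nu>0$. Then $(z_j-z_2)\cdot\nu\ge0$ for all $j$ in the cluster, and $\omega_{2j}<0$ for those $j$ other than $1$ and $2$. This contradicts (\ref{first}) for $i=2$. Hence all clusters are collinear. As $s\geq 2$ they lie in hyperplanes, and by $(*)$ each index $i\ge4$ forms a cluster by itself.

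If there were only one internal pair $e$, then $\bar Q_e=1$ and $\omega_e<0$, contradicting (\ref{second}). So $\{1,2,3\}$ is a cluster. Applying (\ref{second}) with $i=2$ and $i=3$ gives
\begin{equation}\label{tension}
\omega_{12},\ \omega_{13}\ \ge\ -\omega_{23}>0 .
\end{equation}
If $z_1=z_2=z_3$, then $m/(1+m)\to0$. In that case $\mu\to1$, the three distances tend to zero, and $\bar Q_e=1/3$ for the three pairs. This gives $\omega_{12}+\omega_{23}=-\varphi'(0)/6$, contrary to (\ref{tension}). So the three positions are not all equal, and (\ref{first}) for $i=1$ shows that $z_1$ lies strictly between $z_2$ and $z_3$. For large $k$ we therefore have
\[
x_{23}\asymp\mu^2,\qquad\text{and}\qquad x_e\le(1-c)x_{23},\quad P_e-Q_e\ge c\quad\text{for }e=12,13 .
\]

We now use the vanishing of the right-hand side of (\ref{dS}), with $\kappa_0=\kappa(x_{23})$. External pairs have $x_e>x_{23}$ for large $k$. So Lemma \ref{lemPQ} gives
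\begin{equation}\label{balance}
\kappa(x_{23})-\kappa((1-c)x_{23})\le C\sum_{e\text{ external}}Q_e\big(\kappa(x_e)-\kappa(x_{23})\big).
\end{equation}
If $\mu$ stays bounded, the left side has a positive limit and the right side tends to zero. If $\mu\to\infty$, then by (\ref{sign}) and the monotonicity of $g$, the left side is at least $cg(x_{23})$, while the right side is at most
\[
Cg(x_{23})\sum_{e\text{ external}}Q_e\log\frac{x_e}{x_{23}} .
\]
The last sum tends to zero by (\ref{Qbounds}). Either way (\ref{balance}) fails, which completes Case 1.

\medskip
\noindent\emph{Case 2: $s=1$ and $\beta$ is a Student kernel.} Consider the nonempty open sets
\[
\mathcal O_k=\{P\in\Delta\ |\ P_{13}<1/k,\ \text{ and } P_e<P_{13}/k\text{ for }e\ne12,13\}.
\]
Suppose that each $\mathcal O_k$ contains a $P$ with a stable critical point. Then $\bar P_{12}=1$, and all indices $i\ge3$ are free. By (\ref{dS}) and (\ref{studentid}), every critical point satisfies
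\begin{equation}\label{trace}
\sum_e(P_e-Q_e)\varphi'(x_e)=0 .
\end{equation}

By $(*)$, a cluster with more than one element is either $\{1,2\}$, or has endpoints $z_1\ne z_2$ with all its other members strictly between them. In particular there is exactly one such cluster. Multiplying (\ref{trace}) by $\mu^2$ and taking the limit gives
\[
\sum_{e\text{ internal}}\bar Q_e(b_e-b_{12})=0 .
\]
For internal pairs, $b_{ij}=\alpha/(\alpha\lim\mu^{-2}+|z_i-z_j|^2)$. Hence $b_e>b_{12}$ for every internal $e\ne12$, and so $12$ is the only internal pair. In particular $m=x_{12}$ for large $k$.

We pass to a second scale $\lambda$, defined by $\lambda^2=\min_{e\ne12}x_e$, and let $\theta=\max_{e\ne12}Q_e$. We have just shown that $\lambda/\mu\to\infty$. From now on, clusters and positions $z_i$ refer to the scale $\lambda$. Thus $z_1=z_2$, while $|z_i-z_j|\geq 1$ for all other internal pairs. By Lemma \ref{lemPQ} we have $P_{13}\le C\theta$, and so $P_e=o(\theta)$ for $e\ne12,13$. Define
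\[
F_{ij}=\frac\lambda\theta(P_{ij}-Q_{ij})\varphi'(x_{ij})(y_i-y_j),\qquad\text{so that}\quad\sum_{j\,|\,j\ne i}F_{ij}=0 .
\]
Since $Q_e/\theta=\beta(x_e)/\beta(\lambda^2)$, for $ij\ne12,13$ we have
\[
F_{ij}\to
\begin{cases}
-\alpha|z_i-z_j|^{-2\alpha-2}(z_i-z_j)&\text{if }i\sim j,\\
0&\text{otherwise.}
\end{cases}
\]
Take a cluster that contains a pair with $x_e=\lambda^2$. It has two distinct endpoints. An index $i\ge4$ cannot be at an endpoint, since the limits of the $F_{ij}$ with $j\sim i$ would all be nonzero and of the same sign. So the endpoints are $z_1=z_2$ and $z_3$. It follows that $\sum_{j\ge3}F_{2j}$ has a nonzero limit, and hence $|F_{21}|\ge c$ for large $k$. As $|y_1-y_2|\le\mu$, we obtain
\[
|P_{12}-Q_{12}|\varphi'(x_{12})\ge\frac{c\,\theta}{\lambda\mu},\qquad\text{whereas}\qquad\sum_{e\ne12}|P_e-Q_e|\varphi'(x_e)\le\frac{C\theta}{\lambda^2}.
\]
Since $\lambda/\mu\to\infty$, this contradicts (\ref{trace}).
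\end{proof}

\begin{proof}[Proof of Theorem \ref{thmae}]
Let $\mathcal O$ be the open set from Proposition \ref{propstable}, and let $P\in\mathcal O$. At every critical point the Hessian of $\cC$ has a negative eigenvalue, so there is no local minimum. We use two known facts. First, a bounded solution of the gradient flow of a real analytic function converges to a critical point (\L ojasiewicz \cite{Lo}). Second, for a smooth function whose gradient flow exists for all positive time, the initial points whose solutions converge to a critical point with a negative Hessian eigenvalue form a null set. This is a consequence of the center-stable manifold theorem, and does not require the critical points to be isolated; see \cite{BRTW}. Since $\cC$ is real analytic, these facts show that $Y(t)$ is unbounded for almost every $Y_0$. Under (H3), we replace $\mathcal O$ by the nonempty open set $\mathcal O\setminus\mathcal N$ and apply Theorem \ref{thmexact}.
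\end{proof}

\subsection{The possible rates}
It remains to prove the last theorem.

\begin{proof}[Proof of Theorem \ref{thmrange}]
By Hardy's inequality and (\ref{dissip}),
\[
\int_0^\infty\frac{|Y(t)-Y_0|^2}{t^2}\,dt\le\int_0^\infty\Big(\frac1t\int_0^t|Y'|\Big)^2dt\le4\int_0^\infty|Y'|^2\,dt\le4\,\cC(Y_0),
\]
which gives the first statement.

For the converse, note that $0<\Phi'(t)\le\Phi(t)/t$. The function $h=\Phi'\circ\Phi^{-1}$ is smooth, positive and nonincreasing, and
\[
\int_{\Phi(1)}^\infty h(x)\frac{dx}x=\int_1^\infty\frac{(\Phi')^2}{\Phi}\,dt\le\int_1^\infty\frac{\Phi}{t^2}\,dt<\infty .
\]
Choose a smooth function $\kappa$ with $\kappa(x)=x$ on $[0,1]$, with $\kappa'>0$ everywhere, and with $x\kappa'(x)=h(x)$ for large $x$. Then $\kappa$ is bounded, and $\beta(x)=\exp(-\int_0^x\kappa(z)\,dz/z)$ is an expansive kernel with $\beta(0)=1$ and $(\log\beta)'$ bounded. Moreover
\[
x^2\beta\cdot(1/\beta)''=x\kappa'+\kappa^2-\kappa,
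\]
which equals $x^2$ on $[0,1]$ and is positive for $x\ge1$. So (\ref{Wclass}) holds. Since $g=h$ for large $x$, the functions $\Psi$ and $\Phi$ eventually solve the same autonomous equation, with positive right-hand side. Hence $\Psi(t)=\Phi(t+t_0)$ for some $t_0\in\R$ and all large $t$. By concavity, $\Psi\asymp\Phi$.
\end{proof}

\section{Examples}\label{sectionexamples}

\begin{example}\label{examplekernels}
The order of growth of $R$ depends only on the tail of $\beta$. The table gives the optimal diameter bound, as $t\to\infty$, that Theorems \ref{thmupper} and \ref{thmsharp} provide for several tails.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|c|c}
\beta(x)\text{ for large }x&\text{order of }x|\kappa'(x)|&\text{optimal bound}\\ \hline
(1+x/\alpha)^{-\alpha},\ \ \alpha>0&x^{-1}&t^{1/4}\\
(1+ax^b)^{-1},\ \ a,b>0&x^{-b}&t^{1/(2+2b)}\\
x^{-\alpha}(\log x)^b,\ \ \alpha>0,\ b\ne0&(\log x)^{-2}&\sqrt t/\log t\\
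(x+e^{-x})^{-1}&xe^{-x}&\sqrt{\log t}\\
x^{-\alpha},\ \ \alpha>0&0&1\\
\exp(-x^b),\ \ b>0&x^b&1\\
\exp(-(\log x)^2)&1&1
\end{array}
\]
The first three rows satisfy (H3), so Theorem \ref{thmexact} applies to them. Observe that the tails $(1+x)^{-1}$, $(x+e^{-x})^{-1}$ and $x^{-1}$ are asymptotic to one another, yet they give polynomial, logarithmic and no growth respectively.
\end{example}

\begin{example}\label{exampleslow}
The exceptional set in Theorem \ref{thmexact} cannot be removed, even for t-SNE. Take $n=3$, $s=1$, $p_{12}=p_{23}=2/9$ and $p_{13}=1/18$. This is an endpoint of the family used in the proof of \cite[Theorem 1.2]{W}. By symmetry the flow preserves configurations of the form $Y=(X,0,-X)$ with $X>0$. For these, $S=2X^2$ and $Q_{13}-P_{13}=2/(9+27X^2)$. So (\ref{dS}) becomes
\[
S'=4(Q_{13}-P_{13})\big(\kappa(4X^2)-\kappa(X^2)\big)=\frac{8X^2}{3(1+X^2)(1+3X^2)(1+4X^2)} .
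\]
Thus $S\to\infty$ and $S'\asymp S^{-2}$. It follows that $\diam Y(t)\asymp t^{1/6}$ for large $t$.
\end{example}

\section{Further questions}\label{questions}

Our results leave the following points open.
\begin{enumerate}
\item[(i)] What is the optimal bound for kernels that violate (H1), such as $\beta(x)=1/\log(e+x)$? The proof of Proposition \ref{propcomp} no longer shows that the distances are comparable.
\item[(ii)] Does part (a) of Theorem \ref{thmae} hold for $s=1$?
\item[(iii)] The similarities that t-SNE computes from data \cite{vH} satisfy $\sum_jp_{ij}\ge1/(2n)$ for each $i$. For $n>3$, the similarities constructed in Theorem \ref{thmae} have some very small row sums. For which $n$ and $s$ can almost every solution diverge under this additional constraint?
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{AHK} S. Arora, W. Hu and P. K. Kothari, \emph{An analysis of the t-SNE algorithm for data visualization}, Conference on Learning Theory (2018), arXiv:1803.01768.

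\bibitem{AF} A. Auffinger and D. Fletcher, \emph{Equilibrium distributions for t-distributed stochastic neighbour embedding}, arXiv:2304.03727.

\bibitem{BRTW} B. Bah, H. Rauhut, U. Terstiege and M. Westdickenberg, \emph{Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers}, Inf. Inference \textbf{11} (2022), 307--353.

\bibitem{CHMP} J. Calder, Z. Huang, R. Murray and A. Pickarski, \emph{On the continuum limit of t-SNE for data visualization}, arXiv:2604.12041.

\bibitem{Co} R. Connelly, \emph{Rigidity and energy}, Invent. Math. \textbf{66} (1982), 11--33.

\bibitem{vdD} L. van den Dries, \emph{Tame topology and o-minimal structures}, Cambridge University Press, 1998.

\bibitem{GA} Y. Gu and A. Auffinger, \emph{Equilibrium distribution for t-distributed stochastic neighbor embedding with generalized kernels}, arXiv:2505.24311.

\bibitem{H} G. H. Hardy, \emph{Orders of infinity}, Cambridge University Press, 1910.

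\bibitem{HM} N. Haridas and R. Murray, \emph{On the abundance of critical points of the t-SNE energy}, arXiv:2609.04379.

\bibitem{HR} G. E. Hinton and S. T. Roweis, \emph{Stochastic neighbor embedding}, Advances in Neural Information Processing Systems \textbf{15} (2002), 857--864.

\bibitem{JW} S. Jeong and H.-T. Wu, \emph{Convergence analysis of t-SNE as a gradient flow for point cloud on a manifold}, arXiv:2401.17675.

\bibitem{KLSKB} D. Kobak, G. Linderman, S. Steinerberger, Y. Kluger and P. Berens, \emph{Heavy-tailed kernels reveal a finer cluster structure in t-SNE visualisations}, ECML PKDD (2019), arXiv:1902.05804.

\bibitem{LS} G. C. Linderman and S. Steinerberger, \emph{Clustering with t-SNE, provably}, SIAM J. Math. Data Sci. \textbf{1} (2019), 313--332.

\bibitem{Lo} S. \L ojasiewicz, \emph{Sur les trajectoires du gradient d'une fonction analytique}, Seminari di Geometria 1982--1983, Universit\`a di Bologna, 1984, 115--117.

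\bibitem{vH} L. van der Maaten and G. Hinton, \emph{Visualizing data using t-SNE}, J. Mach. Learn. Res. \textbf{9} (2008), 2579--2605.

\bibitem{MHM} L. McInnes, J. Healy and J. Melville, \emph{UMAP: Uniform manifold approximation and projection for dimension reduction}, arXiv:1802.03426.

\bibitem{W} B. Weinkove, \emph{Stochastic neighborhood embedding and the gradient flow of relative entropy}, arXiv:2409.16963.

\bibitem{Wi} A. J. Wilkie, \emph{Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function}, J. Amer. Math. Soc. \textbf{9} (1996), 1051--1094.

\bibitem{YKXO} Z. Yang, I. King, Z. Xu and E. Oja, \emph{Heavy-tailed symmetric stochastic neighbor embedding}, Advances in Neural Information Processing Systems \textbf{22} (2009).

\end{thebibliography}

\end{document}
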